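\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=500pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}

\newcommand{\Res}{\mathrm{Res}}
\newcommand{\pRes}{\mathrm{p\mbox{-}Res}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\Tower}{\mathrm{Tower}}
\newcommand{\Lift}{\mathrm{Lift}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}

\title{Bounded conjunction at growing depth:\\ a hierarchy theorem for Frege refutations of 3-CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that raising the bottom fan-in of depth-$h$ Frege from $j$ to $j+1$ can shorten the refutations of a 3-CNF from size $2^{N^{\Omega(1/h)}}$ to size $N$. This holds for all $1\leq h\leq\gamma\log N/\log\log N$ and all $1\leq j\leq N^{\gamma}$, where $\gamma>0$ is an absolute constant. In particular, consecutive depths are separated throughout this range, and Res$(j)$ is exponentially separated from Res$(j+1)$ for $j$ up to $N^\gamma$. Using CNFs of unbounded width, we also separate the parameterized versions of consecutive constant depths.
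\end{abstract}

\section{Introduction}

Kraj\'{\i}\v{c}ek's system Res$(j)$ \cite{Kra01} extends Resolution by conjunctions of up to $j$ literals. It is the first member of a family with two indices: $\Res_h(j)$ may cut on formulas of depth $h$ whose bottom gates have fan-in at most $j$. These systems refine the hierarchy of bounded-depth Frege, and the basic question about them is whether every increase in $h$ or $j$ buys something. For circuits, the depth question was settled by H{\aa}stad \cite{Has86}. Removing one level from a circuit of size $N$ and depth $h$ can cost size $2^{N^{\Omega(1/h)}}$, which is superpolynomial up to depth of order $\log N/\log\log N$. We prove a theorem of the same strength for proofs.

In the index $j$, Segerlind, Buss and Impagliazzo \cite{SBI} separated Res$(j)$ exponentially from Res$(j+1)$ for constant $j$, and Segerlind \cite{Seg05} reached $j\leq\epsilon\log N$. Dantchev and Martin \cite{DM14} obtain separations for constant $j$ from the \emph{Relativised least number principle}, using clauses that widen with $j$. In \cite{DM12} they separate the parameterized versions of Res$(1)$ and Res$(2)$, and for the tree-like systems they introduce the \emph{Relativised vectorised induction principle}. That principle is our starting point.

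In the index $h$, Kraj\'{\i}\v{c}ek \cite{Kra94} gave exponential separations, later refined by Beckmann and Buss \cite{BB05}, but the formulas being refuted have depth that grows with $h$. For CNFs, Impagliazzo and Kraj\'{\i}\v{c}ek \cite{IK02} gave a superpolynomial separation. A better than quasi-polynomial separation by narrow CNFs is a long-standing problem, already for Res$(\log)$ against any higher constant depth; see \cite{ST11,KT22} and \cite[Section 1.4]{Tha24}. It is the propositional form of the problem of separating the relativised theories $T^i_2$ by NP search problems.

Our main result treats both indices at once, and lets both grow. There is a constant $c$ such that, for all $h,j\geq1$ and $n\geq\max(h,2)$, some 3-CNF has a $\Res_h(j+1)$ refutation of size $N\leq(jn^h)^c$, while all its $\Res_h(j)$ refutations have size $>2^n$. For constant $h$ and $j=n$ this solves the propositional problem just mentioned. It also says more, in three respects.
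\begin{itemize}
\item One extra literal in the bottom gates suffices, at every depth, even when these gates already have $N^{\Omega(1)}$ inputs.
\item The lower bound is $2^{N^{\Omega(1/h)}}$. This exponent has the right order, since for every large enough constant $h$ a Frege refutation of size $N$ can be given depth $h$ in size $2^{N^{O(1/h)}}$ \cite{FPS}.
\item The separation stays superpolynomial up to depth $\Omega(\log N/\log\log N)$. Up to the constant, this is the depth reached by H{\aa}stad's lower bound for Tseitin formulas \cite{Has21}, and we know of no superpolynomial Frege lower bound beyond it.
\end{itemize}
We deduce that consecutive constant depths also differ in the parameterized setting of \cite{DMS,BGLR,DM12}, on ``strong'' parameterized contradictions with wide clauses.

The proof lifts a contradiction one level at a time, as in \cite{Kra94}. A variable is replaced by the parity of the height of a tower of rows, a form of Beigel's odd-max-bit function \cite{Bei94}. Each row is a vector of $j$ variables, so it takes $j+1$ literals to recognise the top. The difficulty with 3-CNFs is that the auxiliary variables which split long clauses may betray the top. We set them so that they reveal only differences between the heights of neighbouring towers. For the depth to grow, each lift may multiply the size only by a factor polynomial in $n$. This requires a switching lemma that does not pay for the number of towers.

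The use of decision trees to evaluate a refutation comes from \cite{PBI,KPW,SBI}, and our substitutions are related to the random projections of \cite{HRST}. Lemma~\ref{lem:region} is close in spirit to the fixing lemma of Pudl\'ak and Thapen \cite{PT19}, and Lemma~\ref{lem:switch} borrows colour-coding from \cite{AYZ}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:lift} constructs and analyses one lift. The main separation is in Section~\ref{sec:main} and the parameterized one in Section~\ref{sec:param}. We end with some remarks and questions.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$. The clauses of a CNF $\F$ are non-empty and mention no variable twice, and $|\F|$ is their number. A 3-CNF has at most three literals in each clause. A \emph{$j$-DNF} is a disjunction of \emph{terms}, each a conjunction of at most $j$ literals. \emph{Resolution} derives $C\vee C'$ from $C\vee v$ and $C'\vee\neg v$. When we speak of deriving a clause, a subclause will do. The \emph{width} of a refutation is the largest number of literals in one of its clauses.

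A \emph{gate} is a fresh variable $e$ together with a set of literals over earlier variables, its \emph{inputs}. It stands for their conjunction. Its \emph{defining clauses} are the \emph{short} clauses $\neg e\vee\ell$, one for each input $\ell$, and the \emph{long} clause $e\vee\bigvee_\ell\neg\ell$. The variables of $\F$ have level $0$, and each gate is given a positive level exceeding the levels of its inputs.

A \emph{$\Res_h$ refutation} of $\F$ is a Resolution refutation of $\F$ together with the defining clauses of some gates of level at most $h$. It is a \emph{$\Res_h(j)$ refutation} if each gate of level $1$ has at most $j$ inputs. Its \emph{size} is the number of its lines plus the number of defining clauses. Its \emph{formula size} is the largest number of nodes in the formula obtained by unfolding one of its variables. Thus $\Res_0$ is Resolution. Since all levels of gates can be raised by one, we have
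\[
\Res_{h-1}\subseteq\Res_h(1)\subseteq\Res_h(2)\subseteq\cdots\subseteq\Res_h .
\]

This is the usual presentation of bounded-depth Frege by limited extension. Naming subformulas turns a sequent calculus refutation, with cuts of depth $h$ and bottom fan-in $j$, into a $\Res_h(j)$ refutation of polynomial size. Unfolding the gates goes back, with a number of symbols polynomial in the size and the formula size. In particular, $\Res_1(j)$ is polynomially equivalent to Res$(j)$; see \cite{AB04}. Our upper bounds control the formula size and our lower bounds ignore it. So the results hold whether lines are written as formulas or as circuits.

To \emph{split} a clause $\ell_1\vee\cdots\vee\ell_t$ is to replace it by the clauses
\[
Z_0,\qquad \neg Z_{i-1}\vee\ell_i\vee Z_i\quad(i\in[t]),\qquad \neg Z_t,
\]
in \emph{chain variables} $Z_i$ private to it. To \emph{point} the clause at $\ell_i$ is to make $Z_0,\ldots,Z_{i-1}$ true and the other chain variables false. This satisfies all the displayed clauses whenever $\ell_i$ is true.

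Decision trees may have arbitrary outputs, and we identify a branch with the conjunction of its answers. Let $\Ax$ be a set of clauses over variables $V$. An \emph{interpretation of depth $t$} of $(V,\Ax)$ in $\F$ consists of the following decision trees over the variables of $\F$.
\begin{enumerate}
\item For each variable of $V$, a tree of depth $\leq t$ giving it a truth value.
\item For each clause of $\Ax$, a tree of depth $\leq3t$. On every assignment it outputs either a literal of that clause which is true according to the trees in 1, or a clause of $\F$ which the assignment falsifies.
\end{enumerate}

We start from the 3-CNF form of the Least number principle. The following is the only published lower bound that we use.

\begin{fact}[Bonet and Galesi \cite{BG01}]
There are 3-CNFs $\mathrm{LNP}_n$, with $n^{O(1)}$ clauses, that have Resolution refutations of size $n^{O(1)}$ but require width $\Omega(n)$.
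\end{fact}

\section{Lifting a contradiction by one level}
\label{sec:lift}

Throughout this section fix $j\geq1$ and $w\geq2$, and put
\[
s:=3w+j+1,\qquad q:=3j(j+1)s+9j .
\]
For a clause on variables $v_1,\ldots,v_g$ (where $g\leq3$), we write $f_1,\ldots,f_g\in\{0,1\}$ for the values that falsify it.

Let $\F$ be a 3-CNF. Suppose we have pairwise disjoint sets of variables $D(v,b)$, one for each variable $v$ of $\F$ and $b\in\{0,1\}$. A member of $D(v,b)$ is a \emph{proxy} for the statement $v=b$. The \emph{proxy clauses} are the following.
\[
\begin{array}{lcl}
\mathrm{(P1)} & \bigvee D(v,0)\vee\bigvee D(v,1) & v\mbox{ a variable of }\F\\
\mathrm{(P2)} & \neg d\vee\neg d' & d\in D(v,0),\ d'\in D(v,1)\\
\mathrm{(P3)} & \neg d_1\vee\cdots\vee\neg d_g & d_i\in D(v_i,f_i),\mbox{ for each clause of }\F
\end{array}
\]

We apply two gadgets in turn, both forms of vectorised induction. The 3-CNF $\Path(\F)$ has the following clauses for each variable $v$ of $\F$, those on the second line being split.
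\[
\begin{array}{cl}
Q^v_{0,1}\\
\neg Q^v_{i,p}\vee\bigvee_{p'\in[9q]}Q^v_{i+1,p'} & 0\leq i<q,\ p\in[9q]\\
\neg Q^v_{q,p}\vee Y^v_{p,0}\vee Y^v_{p,1} & p\in[9q]
\end{array}
\]
It also has (P2) and (P3) for $D(v,b):=\{Y^v_{p,b}:p\in[9q]\}$.

Next let $\G$ be a 3-CNF with $m$ clauses, and put
\[
B:=(sj)^2,\qquad\Lambda:=2400jB,\qquad M:=12j\Lambda,\qquad A:=M\lceil\log(16Bm)\rceil .
\]
A variable with $o$ occurrences in $\G$ receives a cycle on $o(j+1)$ vertices, called \emph{towers}. (A cycle of length two has two parallel edges.) Every $(j+1)$th tower is \emph{attached} to an occurrence, one tower to each. The edges are labelled $0,1,\ldots,j,0,1,\ldots,j,\ldots$ round the cycle.

A tower $u$ has \emph{rows} $\tau=-2A,\ldots,2A+2$, and row $\tau$ consists of the \emph{marks} $P_{u,\tau,p}$ for $p\in[j]$. Write $\mathbf{P}_{u,\tau}$ for $\bigvee_pP_{u,\tau,p}$. The 3-CNF $\Tower(\G)$ is given by the following clauses.
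\[
\begin{array}{lcl}
\mathrm{(T1)} & \mathbf{P}_{u,-2A} & \\
\mathrm{(T2)} & \neg P_{u,2A+2,p} & \\
\mathrm{(T3)} & \neg P_{u,\tau,p}\vee\neg P_{u',\tau',p'}\vee\mathbf{P}_{u,\tau+1}\vee\mathbf{P}_{u',\tau'+1} & uu'\mbox{ an edge},\ \tau\not\equiv\tau'\pmod2\\
\mathrm{(T4)} & \bigvee_{i\in[g]}\neg P_{u_i,\tau_i,p_i}\vee\bigvee_{i\in[g]}\mathbf{P}_{u_i,\tau_i+1} & C\in\G,\ \tau_i\equiv f_i\pmod2
\end{array}
\]
In (T4), $u_1,\ldots,u_g$ are the towers attached to the occurrences in $C$. The rows $\tau,\tau',\tau_i$ are at most $2A+1$, and the other indices take all possible values. The clauses (T1), (T3) and (T4) are split, with their literals in the order shown. Informally, every tower has a top, the tops on one cycle have equal parity, and these parities satisfy $\G$. Finally,
\[
\Lift_{j,w}(\F):=\Tower(\Path(\F)).
\]

\subsection{Lower bound: a random substitution for $\Tower(\G)$}

We define a random map $\rho$ from assignments $x$ of $\G$ to assignments of $\Tower(\G)$. Make the following choices independently.
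\begin{itemize}
\item Each tower $u$ gets an integer \emph{offset} $a_u\in[-A,A]$, with probability proportional to $2^{-|a_u|/M}$.
\item Each row $\tau$ of each tower $u$ gets a uniform \emph{column} $\pi_u(\tau)\in[j]$.
\item Each clause $C\in\G$, of width $g$, gets a uniform \emph{tie-break} $\xi_C(\tau)\in[g]$ for each row number $\tau$.
\end{itemize}
If $u$ is on the cycle of $v$, its row $\tau$ is \emph{present} when $\tau\leq2a_u+x_v$. The mark $P_{u,\tau,p}$ is true iff row $\tau$ is present and $p=\pi_u(\tau)$. This satisfies (T2). We point (T1) at its true mark. If a clause (T3) or (T4) has a true negative literal, we point it at the first one. Otherwise we choose one of its towers, its \emph{direction}, and point it at the true mark in the next row of that tower.

For (T3), the numbers $\tau-2a_u$ and $\tau'-2a_{u'}$ are distinct and at most $x_v$. The direction is the tower with the smaller number, whose next row is therefore present.

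For (T4), consider the \emph{distances} $a_{u_i}-\lfloor\tau_i/2\rfloor\geq0$. Where the distance is positive, the next row is present.
\begin{itemize}
\item If the distances are not all equal, the direction is the first $u_i$ of largest distance.
\item If they are equal and positive, it is $u_i$ for $i=\xi_C(\tau_1)$.
\item If they are all zero, then $x_{v_i}\geq f_i$ for all $i$, since the rows $\tau_i$ are present. The direction is the first $u_i$ with $x_{v_i}>f_i$, and its next row is present. If there is no such $i$, then $x$ falsifies $C$, and we point the clause at its last literal.
\end{itemize}
Any clause (T4) whose distances are all zero is called \emph{critical}. The construction gives the following.
\begin{itemize}
\item[(R1)] Each variable of $\Tower(\G)$ depends, under $\rho(x)$, on at most three variables of $x$.
\item[(R2)] If $\rho(x)$ falsifies a clause of $\Tower(\G)$, then that clause comes from (T4) for some $C\in\G$, and $x$ falsifies $C$.
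\end{itemize}

Fix a label in $\{0,\ldots,j\}$ and delete the edges bearing it. The cycles fall into paths of $j+1$ towers, each containing one attached tower. The \emph{region} of a clause $C\in\G$ consists of $C$ and the paths through its attached towers, so it has at most $6j$ towers. Its variables are the marks of these towers and the chain variables coming from these towers, from the edges of these paths, and from $C$. Their values depend only on the region's own offsets, columns and tie-breaks, and on the values of the variables of $C$. The random data of the $m$ regions are independent.

A \emph{part} is a conjunction of at most $j$ literals from one region. Given $\rho$, it is \emph{possible} if it is true for some assignment satisfying $C$, and \emph{certain} if it is true for every such assignment. A set $\Phi$ of parts is \emph{possible} if some member is. It is \emph{undecided} if it is possible and no member is certain.

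\begin{lemma}
\label{lem:region}
For every set $\Phi$ of parts from one region,
\[
\Pr[\Phi\mbox{ is undecided}]\leq\frac1{4B}\Pr[\Phi\mbox{ is possible}]+\frac1{4Bm}.
\]
\end{lemma}
\begin{proof}
We raise all the towers of the region together. Let $I$ be the set of offset vectors for the region with all $|a_u|\leq A-2\Lambda$. Fix $a\in I$, leaving the columns and tie-breaks random. For a \emph{time} $t\in[-\Lambda,2\Lambda)$, let $a+t$ be $a$ with $t$ added to each entry. For $y$ satisfying $C$, the \emph{state} $(t,y)$ is the assignment to the region given by $a+t$ and $y$. Put $\xi_t:=\xi_C(2(a_{u_1}+t)+f_1)$. This is the tie-break used at later times by the clauses that are critical at time $t$.

The \emph{guard} of a mark is the mark itself. The guards of a chain variable $Z_i$ are the marks that occur negated among the first $i$ literals of its clause. We use three observations.
\begin{itemize}
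\item[(a)] A variable with a false guard is false.
\item[(b)] Suppose the guards of a variable are true in $(t,y)$. Then it has the same value in every state $(t',y')$ with $t'>t$, unless it is a chain variable of a clause critical at time $t$ and $\xi_t$ differs from the direction used in $(t,y)$. Indeed, present rows stay present, and no other direction is changed by a common shift of the offsets.
\item[(c)] The state $(t,y)$ and all states at earlier times are determined by the columns of the rows present in $(t,y)$ and by the $\xi_{t'}$ with $t'<t$.
\end{itemize}
Let $U$ count the times in $[0,\Lambda)$ at which $\Phi$ is undecided, and let $W$ count the times in $[-\Lambda,2\Lambda)$ at which it is possible. We claim that
\begin{equation}
\Ex U\leq\frac{46j}{\Lambda}\,\Ex W .
\label{eq:window}
\end{equation}
Let $\Phi^-$ consist of the members of $\Phi$ with $j$ negative literals, and let $\Phi^+$ be the rest. If $\Phi$ is undecided, so is one of these two sets.

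Consider $\Phi^+$. Fix $y$ and scan the times $0,\ldots,\Lambda-1$ in order. When some member of $\Phi^+$ is true in $(t,y)$, begin an \emph{attempt} with the first such member $\varphi$. The attempt \emph{fails} at the first time $t'\in(t,2\Lambda)$ at which $\varphi$ is not certain, and scanning resumes at $t'+1$. If there is no such time, it \emph{succeeds} and scanning ends. Suppose that, at a time $t\in[0,\Lambda)$, some member is true in $(t,y)$ but none is certain. Then an attempt begins or fails at $t$.

The data in (c) determine whether an attempt begins at $t$, and with which $\varphi$. Condition on these data. With probability at least $1/3$, the tie-break $\xi_t$ agrees with the critical direction used in $(t,y)$, if one is used. Then, by (b), all variables of $\varphi$ with true guards keep their values. Each other variable of $\varphi$ occurs negatively, by (a), so there are at most $j-1$ of them. Choose a false guard $P_{u,\tau,p}$ for each. If its row is present, it stays false. If not, it stays false unless $\pi_u(\tau)=p$, which has probability $1/j$. So all these guards stay false with probability at least $1/j$, independently of $\xi_t$.

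Each attempt therefore succeeds with conditional probability at least $1/(3j)$. At most one succeeds, and a success gives $W\geq\Lambda$. Hence the expected number of attempts is at most $3j\,\Ex W/\Lambda$. There are at most seven choices of $y$, and each attempt accounts for at most two times. So $\Phi^+$ contributes at most $42j\,\Ex W/\Lambda$ to $\Ex U$.

Now suppose $\Phi^-$ is possible at some time in $[0,\Lambda)$. Let $t^*$ be the last such time, and let $\varphi\in\Phi^-$ be possible at $t^*$. By (b), a variable of $\varphi$ can be true at a time $t<t^*$ only if it is a chain variable of a clause critical at $t$. A clause is critical at no more than one time. So $\varphi$ is certain at all but at most $j$ of the times before $t^*$. Thus $\Phi^-$ is undecided at no more than $j+1\leq2j$ times in $[0,\Lambda)$, while $W\geq\Lambda-j\geq\Lambda/2$. Its contribution to $U$ is at most $4jW/\Lambda$, and (\ref{eq:window}) follows.

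It remains to average over $a$. Let $\mu$ be the distribution of the offset vector. A common shift by at most $2\Lambda$, within the range of $\mu$, changes $\mu$ by a factor of at most $2^{12j\Lambda/M}=2$. Let $\delta$ be the probability that some offset has $|a_u|>A-3\Lambda$. Every vector without such an offset is, for each $t\in[0,\Lambda)$, of the form $a+t$ with $a\in I$. Multiplying (\ref{eq:window}) by $\mu(a)$ and summing over $I$ thus gives
\[
\frac\Lambda2\bigl(\Pr[\Phi\mbox{ is undecided}]-\delta\bigr)\leq\frac{46j}\Lambda\cdot3\Lambda\cdot2\Pr[\Phi\mbox{ is possible}].
\]
We have $552j/\Lambda\leq1/(4B)$. The normalising sum for one offset is at least $M$, so
\[
\delta\leq6j\cdot6\Lambda\cdot2^{-(A-3\Lambda)/M}/M\leq4\cdot2^{-A/M}\leq1/(4Bm).\qedhere
\]
\end{proof}

\subsection{Lower bound: a switching lemma}

The next lemma bounds the length of the branch followed by any one assignment. It makes no claim about the depth of the whole tree. The gadget $\Path$ will make up the difference.

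\begin{lemma}
\label{lem:switch}
Let $\D$ be a $j$-DNF over the variables of $\Tower(\G)$. One can assign to each term $T$ a set $\cl(T)$ of at most $j$ clauses of $\G$, and to each $\rho$ a decision tree over the variables of $\G$, so that the following hold for every $x$.
\begin{enumerate}
\item The tree outputs a term of $\D$ true under $\rho(x)$, or a clause of $\G$ false under $x$, or ``none''.
\item If it outputs ``none'' and a term $T$ is true under $\rho(x)$, then $x$ falsifies a clause in $\cl(T)$.
\item The probability over $\rho$ that it makes more than $q-9j$ queries on $x$ is at most $8^{-w}$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $j+1$ edge labels, so each term avoids the chain variables of all edges with some label. Sort the terms accordingly into $j+1$ DNFs. We build a tree for each and run these in turn, stopping at the first output other than ``none''. So assume for now that all terms avoid one label, and number the corresponding regions $1,\ldots,m$. Each term $T$ is a conjunction of parts in at most $j$ regions. Let $\cl(T)$ consist of their clauses.

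\emph{The tree.} To \emph{open} a region is to query the variables of its clause. For $0\leq r\leq m$, call a term \emph{$r$-good} if its parts in opened regions are true, its parts in unopened regions $\leq r$ are possible, and its parts in unopened regions $>r$ are certain. Repeat the following.

If no term is $m$-good, output ``none''. Otherwise take the least $r$ for which some term is $r$-good, take the first such term $T$, and open its regions. If $r=0$, then $T$ is true or a clause in $\cl(T)$ is false; output accordingly. If $r>0$, we have completed a \emph{round} with \emph{pivot} $r$.

In a round, $T$ is not $(r-1)$-good, so the pivot is a region of $T$ that was unopened. Hence the procedure ends. If it outputs ``none'', then every true term has a part that is true but not possible, and $x$ falsifies the clause of that region. This gives 1 and 2.

\emph{The number of rounds.} Fix $x$. We show that at least $s$ rounds occur with probability at most $2^{1-s}$. Write $T_1,\ldots,T_s$ and $r_1,\ldots,r_s$ for the terms and pivots of the first $s$ rounds. These terms meet at most $sj$ regions. A uniformly random colouring of the regions with $B=(sj)^2$ colours gives those regions distinct colours with probability at least $1/2$.

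Fix a colouring and distinct colours $c_1,\ldots,c_s$. Let $X$ be the event that $s$ rounds occur, that the regions met by $T_1,\ldots,T_s$ have distinct colours, and that each $r_i$ has colour $c_i$. There are at most $B^s$ sequences of colours, so it suffices to prove $\Pr[X]\leq(2B)^{-s}$.

For $0\leq i\leq s$, let $\D_i$ consist of the terms whose regions have distinct colours, none of them among $c_{i+1},\ldots,c_s$. Let $\omega_i$ be the random data of all regions with colours outside $c_{i+1},\ldots,c_s$. If $X$ holds, then $T_1,\ldots,T_i\in\D_i$, because later pivots are not regions of these terms. Deleting terms that are not selected does not alter a round. So if $X$ holds, the procedure has the same first $i$ rounds on $\D_i$ as on $\D$.

Let $H_{i-1}$ be the set of regions opened in the first $i-1$ rounds on $\D_{i-1}$, or in all its rounds if there are fewer. It is determined by $\omega_{i-1}$. For a region $r$ of colour $c_i$, consider the terms of $\D_i$ that meet $r$ and whose other parts are
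\begin{itemize}
\item true, in the regions of $H_{i-1}$;
\item possible, in the remaining regions below $r$;
\item certain, in the remaining regions above $r$.
\end{itemize}
Let $\Phi_r$ be the set of their parts in $r$. These terms meet no other region with a colour among $c_i,\ldots,c_s$. So $\Phi_r$ is also determined by $\omega_{i-1}$.

Let $X_i$ be the event that, for some $r$ of colour $c_i$, the set $\Phi_r$ is undecided and no $\Phi_{r'}$ with $r'<r$ of that colour is possible. Then $X$ implies $X_i$, with $r=r_i$, by the minimality of the pivot. Moreover $X_i$ is determined by $\omega_i$.

Condition on $\omega_{i-1}$, and let $p_r$ be the probability that $\Phi_r$ is possible. The regions of colour $c_i$ are still independent, with their original distributions. With $r$ and $r'$ ranging over them, Lemma~\ref{lem:region} gives
\[
\Pr[X_i\mid\omega_{i-1}]\leq\sum_r\Bigl(\frac{p_r}{4B}+\frac1{4Bm}\Bigr)\prod_{r'<r}(1-p_{r'})\leq\frac1{2B}.
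\]
Hence $\Pr[X]\leq\Pr[X_1\cap\cdots\cap X_s]\leq(2B)^{-s}$.

With fewer than $s$ rounds, the tree makes at most $3js$ queries. So the $j+1$ trees together make at most $3j(j+1)s=q-9j$ queries, except with probability $(j+1)2^{1-s}\leq8^{-w}$.
\end{proof}

\subsection{Lower bound: a random substitution for $\Path(\F)$}

Now let $\G:=\Path(\F)$. We define a random map $\sigma$ from assignments $z$ of $\F$ to assignments of $\G$. For each variable $v$, put $p^v_0:=1$ and choose $p^v_1,\ldots,p^v_q\in[9q]$ uniformly and independently. Make $Q^v_{i,p}$ true iff $p=p^v_i$. Make $Y^v_{p,b}$ true iff $p=p^v_q$ and $z_v=b$. Point each split clause at its first true literal.

The variables $Y^v_{p,b}$ with $p=p^v_q$ become literals of $v$. We call them the \emph{ends} of $v$. All other variables become constants. Each clause of $\G$ either is always true or becomes a clause of $\F$.

\begin{lemma}
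\label{lem:path}
Fix $z$ and a decision tree over the variables of $\G$. The probability that its first $q$ queries on $\sigma(z)$ include ends of $w$ different variables is at most $8^{-w}$.
\end{lemma}
\begin{proof}
Let the \emph{node} $(v,i,p)$ own $Q^v_{i,p}$. If $i<q$, it also owns the chain variables of the clause beginning $\neg Q^v_{i,p}$. If $i=q$, it also owns $Y^v_{p,0}$ and $Y^v_{p,1}$. When a variable is queried, we reveal whether its node is on the path, that is, whether $p=p^v_i$. If it is, and $i<q$, we also reveal $p^v_{i+1}$. This information determines the answer.

Call a query \emph{lucky} if its node is on the path and $p^v_i$ was not already known. An unknown $p^v_i$ is uniform over at least $8q$ values. So each query is lucky with conditional probability at most $1/(8q)$. Without a lucky query for $v$, it takes $q+1$ queries to reach an end of $v$. The probability in question is therefore at most $\binom qw(8q)^{-w}\leq8^{-w}$.
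\end{proof}

We can now trade one lift for one layer of gates of unbounded fan-in.

\begin{proposition}
\label{prop:lower}
Suppose $(V,\Ax)$ has an interpretation of depth $j$ in $\Lift_{j,w}(\F)$. Let $(V^+,\Ax^+)$ be obtained by adding gates with inputs over $V$, together with their defining clauses. If $|V^+|+|\Ax^+|\leq2^w$, then $(V^+,\Ax^+)$ has an interpretation of depth $w$ in $\F$.
\end{proposition}
\begin{proof}
For each $\rho$, we first build the trees of an interpretation in $\G$, with no bound on their depth. The trees for $V$ and $\Ax$ are simulated on $\rho(x)$. By (R1) this takes at most $9j$ queries. By (R2) a false clause of $\Tower(\G)$ can be replaced by a false clause of $\G$.

For a new gate $e$, let $\D_e$ be the $j$-DNF of all branches, in the given trees for its inputs, that make the input false. Let $\mathcal{T}_e$ be its tree from Lemma~\ref{lem:switch}. Declare $e$ false if $\mathcal{T}_e$ outputs a term, and true otherwise.

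For the long clause of $e$, run $\mathcal{T}_e$. If it outputs a term, this identifies a false input $\ell$, and we output $\neg\ell$. Otherwise we output $e$.

For a short clause $\neg e\vee\ell$, again run $\mathcal{T}_e$. If it outputs a term, output $\neg e$. If it outputs a clause, output that clause. If it outputs ``none'', evaluate $\ell$, and output $\ell$ if it is true. If it is false, the branch just followed is a true term $T$ of $\D_e$. Then we query the variables of $\cl(T)$ and output a false clause. All this adds at most $6j$ queries to those of $\mathcal{T}_e$.

So for each of our trees and each fixed $x$, the probability of more than $q$ queries is at most $8^{-w}$. Choose $\sigma$ independently of $\rho$ and substitute it into the trees, omitting constant and repeated queries. False clauses of $\G$ become false clauses of $\F$, so we obtain correct trees over $\F$.

Consider one of them. For fixed $z$, it makes $w$ or more queries with probability at most $2\cdot8^{-w}$. To see this, apply the bound just stated for each fixed $\sigma$, and Lemma~\ref{lem:path} for each fixed $\rho$. If the tree has depth at least $w$, it makes $w$ or more queries on at least a $2^{-w}$ fraction of all $z$. Hence it has depth at least $w$ with probability at most $2\cdot4^{-w}$. There are at most $2^w$ trees, so for some $\rho$ and $\sigma$ they all have depth less than $w$.
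\end{proof}

\subsection{Upper bound: a $\Res_{h+1}(j+1)$ refutation of $\Lift_{j,w}(\F)$}

\begin{lemma}
\label{lem:proxy}
Let the 3-CNF $\F$ have a $\Res_h$ refutation of size $S$ and formula size $L$, and let each $D(v,b)$ have at most $K$ members. Then the proxy clauses have a $\Res_h$ refutation of size $O(K^3S)$ and formula size at most $KL$.
\end{lemma}
\begin{proof}
If the literal $\ell$ says $v=b$, write $D(\ell):=D(v,b)$. In every gate, replace each such input $\ell$ by the inputs $\neg d$ for $d\in D(\neg\ell)$. In every line, replace $\ell$ by $\bigvee D(\ell)$. Literals of gates are left alone.

Long defining clauses become long defining clauses. A clause $\neg e\vee\bigvee D(\ell)$ follows from (P1) and the new short clauses. The image of a clause of $\F$ follows from (P3) and (P1) in $O(K^3)$ steps, treating its variables one at a time. Resolution on a gate is unchanged. For resolution on $v$, we are given $C\vee\bigvee D(v,1)$ and $C'\vee\bigvee D(v,0)$. From the first and (P2) we derive $C\vee\neg d$ for each $d\in D(v,0)$. Resolving these with the second gives $C\vee C'$, in $O(K^2)$ steps altogether.
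\end{proof}

\begin{proposition}
\label{prop:upper}
There is an absolute constant $c_0$ for which the following holds, with $K:=(jw\log(2|\F|))^{c_0}$. The 3-CNF $\Lift_{j,w}(\F)$ has at most $K|\F|$ clauses. If $\F$ has a $\Res_h$ refutation of size $S$ and formula size $L$, where $h\geq0$, then $\Lift_{j,w}(\F)$ has a $\Res_{h+1}(j+1)$ refutation of size at most $K(S+|\F|)$ and formula size at most $KL$.
\end{proposition}
\begin{proof}
The CNF $\G=\Path(\F)$ has $m\leq q^{O(1)}|\F|$ clauses. There are at most $3m(j+1)$ towers and as many edges, and each tower has $(jw\log m)^{O(1)}$ marks. This gives the number of clauses.

A split clause is recovered by resolving away its chain variables. In $\G$ we then derive $\bigvee_pQ^v_{i,p}$ for $i=1,\ldots,q$ in turn, and hence (P1). By Lemma~\ref{lem:proxy}, $\G$ has a $\Res_h$ refutation of size $q^{O(1)}(S+|\F|)$ and formula size at most $9qL$.

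Over $\Tower(\G)$ introduce, for $\tau\leq2A+1$, the level-$1$ gates
\[
E_{u,\tau,p}:=P_{u,\tau,p}\wedge\bigwedge_{p'\in[j]}\neg P_{u,\tau+1,p'} ,
\]
each with $j+1$ inputs. Let $D(u,b)$ consist of the gates of $u$ with $\tau\equiv b\pmod2$. Start from (T1), resolve with the long defining clauses row by row, and finish with (T2). This derives $\bigvee D(u,0)\vee\bigvee D(u,1)$. So we may use the following rule.
\begin{itemize}
\item[$(*)$] From $C\vee\neg d$ for all $d\in D(u,b)$, and $C'\vee\neg d$ for all $d\in D(u,1-b)$, derive $C\vee C'$.
\end{itemize}
With the short defining clauses, (T3) yields $\neg d\vee\neg d'$ for $d\in D(u,b)$ and $d'\in D(u',1-b)$, whenever $uu'$ is an edge. Likewise (T4) yields $\neg d_1\vee\cdots\vee\neg d_g$ for $d_i\in D(u_i,f_i)$.

Choose a tower $u_v$ on the cycle of each variable $v$ of $\G$, and put $D(v,b):=D(u_v,b)$. Go once round the cycle using $(*)$. For each tower $u$ in turn, this derives $\neg d\vee\neg d'$ for all $d\in D(v,b)$ and $d'\in D(u,1-b)$. On returning to $u_v$ we have (P2). Applying $(*)$ at $u_1,\ldots,u_g$ in turn then converts the clauses obtained from (T4) into (P3). The cost is $(jw\log m)^{O(1)}$ for each tower and each clause of $\G$.

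Finally, apply Lemma~\ref{lem:proxy} to the refutation of $\G$, and raise the levels of its gates by one. The $E_{u,\tau,p}$ are then the only gates of level $1$.
\end{proof}

\section{Separating $\Res_h(j)$ and $\Res_h(j+1)$}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. For all integers $h,j\geq1$ and $n\geq\max(h,2)$, there is a 3-CNF with at most $(jn^h)^c$ clauses such that
\begin{enumerate}
\item every $\Res_h(j)$ refutation of it has size $>2^n$, and
\item it has a $\Res_h(j+1)$ refutation of size and formula size at most $(jn^h)^c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $w:=2n+4$. Let $\F_0$ be an instance $\mathrm{LNP}_{O(w)}$ with no Resolution refutation of width at most $9w$. Define
\[
\F_i:=\Lift_{w,w}(\F_{i-1})\quad(1\leq i<h),\qquad\F_h:=\Lift_{j,w}(\F_{h-1}).
\]
We show that $\F_h$ is as required.

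\emph{Lower bound.} Suppose $\F_h$ has a $\Res_h(j)$ refutation of size $S\leq2^n$. The clauses of $\F_h$ that it uses, together with the defining clauses, mention at most $3S$ variables. For each line $C$ add a gate $e_C$ of level $h+1$, whose inputs are the negations of the literals of $C$. Its defining clauses are $e_C\vee C$ and $\neg e_C\vee\neg\ell$ for $\ell\in C$. Let $\Ax$ consist of the clauses of $\F_h$ that are used and all defining clauses, old and new, and let $V$ be its set of variables. Then
\[
|V|+|\Ax|\leq4S+S+S(6S+1)\leq12S^2\leq2^w .
\]

Take the variables of levels $0$ and $1$, with the clauses from $\F_h$ and the definitions of level $1$. These have an interpretation of depth $j$ in $\F_h$, by direct evaluation. Apply Proposition~\ref{prop:lower} $h$ times, adding the gates of levels $2,\ldots,h+1$ in turn. The first application has parameters $(j,w)$ and the others $(w,w)$. We obtain an interpretation of depth $w$ of $(V,\Ax)$ in $\F_0$.

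We claim that, for each line $C$ and each branch $\beta$ making $e_C$ true, the clause $\neg\beta$ has a derivation from $\F_0$ of width at most $9w$. We argue by induction along the refutation. It suffices to extend $\beta$ by a decision tree of depth at most $8w$, each of whose leaves falsifies a clause of $\F_0$ or a clause $\neg\beta'$ belonging to an earlier line. Read from the leaves up, such a tree is the required derivation. In what follows we stop whenever a tree outputs a clause of $\F_0$.

If $C\in\Ax$, its tree finds a true literal $\ell\in C$. Both literals of $\neg e_C\vee\neg\ell$ are then false, so the tree of this clause outputs a clause of $\F_0$.

Otherwise $C$ is obtained by resolving on some variable. Evaluate that variable, let $C'$ be the premise in which its literal is false, and evaluate $e_{C'}$. If $e_{C'}$ is true, we have reached a branch $\beta'$ of an earlier line. If it is false, the tree of $e_{C'}\vee C'$ finds a true literal $\ell$ of $C'$. This literal lies in $C$, and we finish as in the first case. We have made at most $w+w+3w+3w$ queries, which proves the claim.

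When $C$ is the empty clause, $e_C$ is itself a clause of $\Ax$. So on each branch making $e_C$ false, the tree of this clause finds a false clause of $\F_0$. Together with the claim, this refutes $\F_0$ in width at most $9w$, contrary to the choice of $\F_0$.

\emph{Upper bound.} Start from the short Resolution refutation of $\F_0$. Proposition~\ref{prop:upper} gives a $\Res_i$ refutation of each $\F_i$, and the last is a $\Res_h(j+1)$ refutation. Let $N_i$ be the largest of $|\F_i|$ and the size and formula size of this refutation.

Choose a constant $c_1$ such that, for all $w\geq8$, we have $N_0\leq w^{c_1}$ and $2(2c_1w^4)^{c_0}\leq w^{c_1}$. Suppose $N_{i-1}\leq w^{c_1i}$. As $i\leq h\leq w$, we have $\log(2N_{i-1})\leq2c_1w^2$. So $N_i\leq w^{c_1}N_{i-1}$ if $i<h$, and $N_h\leq j^{c_0}w^{c_1}N_{h-1}$. Since $w\leq n^3$, it follows that
\[
N_h\leq j^{c_0}w^{c_1(h+1)}\leq j^{c_0}n^{6c_1h}.\qedhere
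\]
\end{proof}

\begin{corollary}
\label{cor:range}
There is an absolute constant $\gamma>0$ with the following property. Let $N$ be sufficiently large, $1\leq h\leq\gamma\log N/\log\log N$ and $1\leq j\leq N^\gamma$. Then some 3-CNF with at most $N$ clauses has a $\Res_h(j+1)$ refutation of size and formula size at most $N$, while all its $\Res_h(j)$ refutations, and so all its $\Res_{h-1}$ refutations, have size at least
\[
2^{N^{2\gamma/h}}\geq N^{\log N}.
\]
\end{corollary}
\begin{proof}
Take $\gamma:=1/(8c)$ and $n:=\lfloor N^{4\gamma/h}\rfloor$. Then $(jn^h)^c\leq N$, and $n\geq N^{2\gamma/h}\geq(\log N)^2\geq\max(h,2)$.
\end{proof}

For $h=1$, this separates Res$(j)$ from Res$(j+1)$ by $2^{N^{\Omega(1)}}$, on 3-CNFs, for every $j\leq N^\gamma$.

\section{Separating p-Res$_{h-1}$ and p-Res$_h$}
\label{sec:param}

We recall the setting of \cite{DMS,DM12}. A pair $(\F,k)$ is a \emph{parameterized contradiction} if no assignment with at most $k$ true variables satisfies $\F$. It is \emph{strong} \cite{BGLR} if $\F$ is unsatisfiable. The parameterized version of a system, marked by the prefix ``p-'', may also use the \emph{parameterized clauses} $\neg v_1\vee\cdots\vee\neg v_{k+1}$, for distinct variables $v_i$ of $\F$. Only those actually used count towards the size. A family has \emph{fpt-bounded} refutations if their size is at most a computable function of $k$ times a fixed polynomial in the size of $\F$.

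Parameterized contradictions in 3-CNF always have fpt-bounded refutations, even in p-tree-Resolution \cite{DMS}. So here we need wide clauses, and (P1) supplies them.

\begin{corollary}
\label{cor:param}
For each fixed $h\geq1$ there are unsatisfiable CNFs $\mathcal{H}_n$, of size $n^{O(1)}$, with $\Res_h$ refutations of size and formula size $n^{O(1)}$, such that for every $k$ each $\pRes_{h-1}$ refutation of $(\mathcal{H}_n,k)$ has size at least $\min(n^{k+1},2^n)$. In particular, this family has no fpt-bounded $\pRes_{h-1}$ refutations.
\end{corollary}
\begin{proof}
Let $\F$ be the 3-CNF of Theorem~\ref{thm:main} with $j=1$. Let $\mathcal{H}_n$ be its proxy clauses, with $n$ proxies in each $D(v,b)$. Lemma~\ref{lem:proxy} gives the upper bound.

For the lower bound, choose one proxy from each $D(v,b)$, uniformly and independently. Replace it by the literal saying $v=b$, and make all other proxies false. A parameterized clause escapes being satisfied by these constants with probability at most $n^{-(k+1)}$. So if a refutation has size less than $n^{k+1}$, some choice satisfies every parameterized clause in it. Each clause of $\mathcal{H}_n$ becomes true, a tautology, or a clause of $\F$.

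Apply this substitution to the refutation. Delete true inputs from gates, and make a gate false if it has a false input. Resolution is closed under substituting constants and literals, so we obtain a $\Res_{h-1}$ refutation of $\F$ that is no larger. Its size exceeds $2^n$.
\end{proof}

\section{Concluding remarks}

The Least number principle entered only through its short refutation and its large width. Indeed, the proof of Theorem~\ref{thm:main} shows that, for any 3-CNF requiring Resolution width more than $9w$, the $h$-fold lift requires size $2^{\Omega(w)}$ in $\Res_h(j)$.

We have not tried to optimise $\gamma$, and the value that our proof gives is small. It would be interesting to know whether Res$(j)$ and Res$(j+1)$ can be separated for $j$ as large as $N^{1-\epsilon}$. Likewise, the exponent $\Omega(1/h)$ has the right order, but we do not know the best constant in it.

Corollary~\ref{cor:param} concerns depth only. Its proxies enlarge the bottom gates, so it does not distinguish consecutive fan-ins. It also relies on each parameterized clause being easy to satisfy at random. It therefore says nothing about the systems of \cite{DMS}, highlighted in \cite{DM12}, in which the weight bound is embedded through pigeonhole clauses. We leave open whether embedded Res$(2)$ is fpt-bounded.

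\end{document}
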